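\documentclass[11pt]{article}

\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\usepackage{cleveref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\fold}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\gr}{\mathrm{gr}}
\newcommand{\co}{\mathrm{co}}
\newcommand{\Lip}{\mathrm{Lip}}

\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\Arg}{Arg}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{theorem}{Theorem}
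\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\theoremstyle{remark}
\newtheorem{remark}{Remark}

\crefname{assumption}{assumption}{assumptions}
\Crefname{assumption}{Assumption}{Assumptions}

\title{The sample complexity of stochastic generalized equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Solutions of a stochastic generalized equation are stable under empirical
approximation as soon as the integrand is outer semicontinuous and integrably
bounded. We determine how many samples are needed to find one, allowing
estimators that know the integrand and have unlimited computing power. For
integrands on the unit ball of \(\R^p\) with a square-integrable envelope and
relative Lipschitz constant \(L\), the minimax residual from \(n\) samples is of
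order \(\sqrt{(p\log L)/n}\) for every \(p\geq2\), with absolute constants.
Sample average approximation is therefore optimal, and the dimension-free
guarantees of stochastic optimization have no counterpart for general
equilibrium problems. For \(p=1\) the order is \(\sqrt{(\log\log L)/n}\). For
outer semicontinuous set-valued integrands and \(p\geq2\), no estimator has any
rate in the graphical sense, while a local convexification of the equation
restores the rates above. The lower bounds hide the solution in a random
matching of which every sample shows only a part. We give consequences for
stationary points, Nash equilibria and parameter-dependent laws.
\end{abstract}

\section{Introduction}

Stationarity conditions, variational inequalities and equilibrium problems under
uncertainty can all be written as a \emph{stochastic generalized equation}
\begin{equation}\label{eq:sge}
0\in H(\theta)+N_\Theta(\theta),
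\qquad
H(\theta):=\int_S G(\theta,s)\dd\mu(s),
\end{equation}
where \(G\) is a set-valued integrand and \(N_\Theta\) is the normal cone to a
compact convex set \(\Theta\subset\R^p\). Usually \(\mu\) is known only through
a sample. The sample average approximation (SAA) replaces it by the empirical
measure.

Consistency of SAA follows from laws of large numbers for set-valued maps
\cite{ShapiroXu2007,NorkinWets2013}. Le \cite{Le2026} recently proved that joint
outer semicontinuity and a superlinear moment bound make the graph of \(H\), and
the solution set of \eqref{eq:sge}, outer stable under all weak perturbations of
\(\mu\). These results are qualitative. Quantitative statements use a
problem-dependent distance between measures \cite{LiuRomischXu2014}, or further
structure such as Lipschitz continuity \cite{Xu2010}, weak convexity
\cite{DavisDrusvyatskiy2022,Ruan2025} or definability \cite{TianRoyset2026b}. On
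the negative side, uniform laws can fail for subdifferentials
\cite{TianRoyset2026a}, and empirical minimizers can be far from stationary at
all sample sizes \cite{ArecesDuchiSommers2026}.

Such counterexamples concern the empirical average and say nothing about other
estimators. The distinction matters. In stochastic convex optimization,
empirical minimizers may need a sample size proportional to the dimension
\cite{Feldman2016}, whereas regularized ones do not \cite{ShalevShwartz2010}.
Dimension-free bounds also hold for monotone variational inequalities
\cite{JuditskyNemirovskiTauvel2011} and for approximate stationary points of
smooth \cite{GhadimiLanZhang2016} or Lipschitz \cite{CutkoskyMehtaOrabona2023}
nonconvex objectives. One could hope for the same in \eqref{eq:sge}: a solution
always exists, and for single-valued \(G\) a candidate can be checked by
estimating one mean.

\bigskip

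We show that this hope fails, and we find the best possible accuracy. Let
\(\Theta\) be the unit ball, and suppose that \(G(\cdot,s)\) is bounded by
\(m(s)\) and \(Lm(s)\)-Lipschitz, with \(\int m^2\dd\mu\leq1\). Up to absolute
constants and truncation at \(1\), the smallest residual in \eqref{eq:sge} that
can be guaranteed from \(n\) samples is
\[
\sqrt{\frac{p\log L}{n}}\quad\text{if }p\geq2,
\qquad\qquad
\sqrt{\frac{\log\log L}{n}}\quad\text{if }p=1.
\]
Thus, for \(p\geq2\), finding one approximate solution is as hard as estimating
\(H\) on all of \(\Theta\). For the set-valued integrands of \cite{Le2026}, the
same rates hold with \(L=1/\delta\) if \(H\) is convexified over balls of radius
\(\delta\). Without convexification there is no rate when \(p\geq2\), even for a
fixed law with a unique solution. To our knowledge, no lower bound that grows
with \(p\) or \(L\) and applies to all estimators was known for \eqref{eq:sge}.

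\bigskip

Our estimators see the whole map \(G(\cdot,\xi_i)\) for each sample, as in the
global oracle model of \cite{Foster2019}. Lower bounds that count evaluations,
such as those for fixed points \cite{HirschPapadimitriouVavasis1989} or noisy
bisection \cite{KarpKleinberg2007}, therefore do not apply. Nor is it enough to
plant a rare solution in a reference problem, because the reference problem has
a solution of its own. Instead we start from a planar field with \(M\) zeros of
index \(+1\) and \(M-1\) zeros of index \(-1\), and cancel them in pairs along a
random matching. Each sample omits a tenth of the cancellations. Their mean has
zeros near a single point, but about \(\log M\) samples are needed to tell that
point from the others.

The geometry draws on complexity theory. The link between matchings and fixed
points comes from \cite{Papadimitriou1994,Beame1998}, its planar form from
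\cite{ChenDeng2009}, and random partial matchings from lower bounds for the
pigeonhole principle \cite{Ajtai1994}. To pass to high dimension we use a variant
of the tubes of \cite{HirschPapadimitriouVavasis1989}, laid along a code as in
\cite{Rubinstein2016}. All constructions are given in full.

\paragraph{Organization of the paper}
\Cref{sec:prelims} contains a maximal inequality and the notions of residual. In
\Cref{sec:main} we state and prove the minimax rates, \Cref{th:main}, and then
treat individual laws in \Cref{th:slow}. Applications are given in
\Cref{sec:applications}.

\paragraph{Notation}
The set \(\Theta\) is the closed Euclidean unit ball of \(\R^p\), and \(S\) is a
Polish space. We denote by \(C\) absolute constants that may change from line to
line, and \(A\asymp B\) means \(B/C\leq A\leq CB\). We identify \(\R^2\) with
\(\CC\) and write \(\Arg\) for the principal argument. Finally,
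\[
\Lambda_1(L):=\log\log L,
\qquad
\Lambda_p(L):=p\log L\quad\text{for }p\geq2.
\]

\section{Preliminaries}
\label{sec:prelims}

\subsection{On empirical means}

All our upper bounds rest on the following standard estimate.

\begin{lemma}[Maximal inequality]\label{lem:maximal}
Let \(\alpha\in(1,2]\), \(\Lambda\geq1\), and let \(m:S\to\R_+\) be Borel with
\(\int m^\alpha\dd\mu\leq1\). Let \(\F\) be a class of Borel functions with
\(|f|\leq m\). Suppose that for each \(t\in(0,1]\) there is \(\F_t\subset\F\), of
cardinality at most \((e/t)^\Lambda\), such that every \(f\in\F\) satisfies
\(|f-f'|\leq tm\) on \(S\) for some \(f'\in\F_t\). If \(\xi_1,\dots,\xi_n\) are
i.i.d.\ with law \(\mu\), then with probability at least \(9/10\),
\[
\sup_{f\in\F}\left|\frac1n\sum_{i=1}^nf(\xi_i)-\int_Sf\dd\mu\right|
\leq C\left(\frac{\Lambda}{n}\right)^{1-1/\alpha}.
\]
\end{lemma}

\begin{proof}
We may replace \(\F\) by a countable dense subclass. By
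\cite[Theorem 2.14.1]{VanDerVaartWellner1996}, for a countable class with
envelope \(F\) the expected supremum is at most
\[
\frac{C\|F\|_{L^2(\mu)}}{\sqrt n}\,
\sup_Q\int_0^1\sqrt{1+\log\mathcal N_Q(t)}\dd t,
\]
where \(Q\) ranges over finitely supported laws and \(\mathcal N_Q(t)\) is the
covering number in \(L^2(Q)\) at radius \(t\|F\|_{L^2(Q)}\). For the functions
\(f\one_{\{m\leq R\}}\) this gives \(C(\Lambda R^{2-\alpha}/n)^{1/2}\). The
functions \(f\one_{\{m>R\}}\) contribute at most
\(2\int m\one_{\{m>R\}}\dd\mu\leq2R^{1-\alpha}\). Take
\(R=(n/\Lambda)^{1/\alpha}\) and apply Markov's inequality.
\end{proof}

\subsection{Generalized equations}

A compact-valued map is \emph{outer semicontinuous} if, for each point and each
\(\eps>0\), its values near the point lie in the \(\eps\)-neighborhood of its
value at the point. Set-valued integrals are taken in the sense of Aumann, as
sets of integrals of integrable selections.

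\begin{lemma}[\cite{HartmanStampacchia1966}]\label{lem:existence}
If \(h:\Theta\to\R^p\) is continuous, then \(0\in h(\theta)+N_\Theta(\theta)\)
for some \(\theta\in\Theta\).
\end{lemma}

\begin{definition}\label{def:residuals}
Let \(H:\Theta\rightrightarrows\R^p\), \(\theta\in\Theta\), \(\delta>0\), and
\(B_\delta(\theta):=\{\theta'\in\Theta:\|\theta'-\theta\|\leq\delta\}\). The
\emph{exact}, \emph{graphical} and \emph{convexified residuals} of \(\theta\) are
\begin{align*}
\res(\theta)&:=\dist\bigl(0,H(\theta)+N_\Theta(\theta)\bigr),\\
\res^{\gr}_\delta(\theta)&:=\inf\{\res(\theta'):\theta'\in B_\delta(\theta)\},\\
\res^{\co}_\delta(\theta)&:=
\dist\bigl(0,\conv H(B_\delta(\theta))+N_\Theta(\theta)\bigr).
\end{align*}
\end{definition}

The graphical residual is small when \((\theta,0)\) is close to the graph of
\(H+N_\Theta\). The convexified residual is the analogue of Goldstein
stationarity \cite{Goldstein1977}. Both are at most \(\res(\theta)\). We call a
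map \emph{outward} if its values \(v\) at points \(\theta\) of the unit sphere
satisfy \(\langle v,\theta\rangle\geq0\). For an outward \(H\) we have
\(\res(\theta)=\dist(0,H(\theta))\) on all of \(\Theta\).

\section{Main results}
\label{sec:main}

We use the hypotheses of \cite{Le2026}, with a power as the superlinear
function. Fix \(\alpha\in(1,2]\).

\begin{assumption}\label{ass:main}
\begin{enumerate}
\item[]
\item (Integrand) The map \(G:\Theta\times S\rightrightarrows\R^p\) is jointly
outer semicontinuous with nonempty compact convex values, and \(m:S\to\R_+\) is
a Borel function such that \(\|v\|\leq m(s)\) whenever \(v\in G(\theta,s)\).
\item (Admissible law) The law \(\mu\) satisfies \(\int_Sm^\alpha\dd\mu\leq1\).
\end{enumerate}
\end{assumption}

Then \(H\) is outer semicontinuous with nonempty compact convex values
\cite[proof of Theorem~1]{Le2026}, and all residuals are at most \(1\). We say
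that the integrand is \emph{\(L\)-Lipschitz} if it is single-valued and
\[
\|G(\theta,s)-G(\theta',s)\|\leq Lm(s)\|\theta-\theta'\|
\qquad\text{for all }\theta,\theta'\in\Theta,\ s\in S.
\]

An \emph{estimator} is a measurable function \(\hat\theta\in\Theta\) of an
i.i.d.\ sample \(\xi_1,\dots,\xi_n\) from \(\mu\) and of an independent random
seed. It may depend on \(G\), \(m\) and all parameters, but not on \(\mu\). Given
a class of integrands and a residual, the \emph{minimax accuracy} is the infimum
of those \(\eps\) such that every integrand in the class has an estimator whose
residual is at most \(\eps\) with probability at least \(9/10\), under every
admissible law. We denote it by
\begin{itemize}
\item \(\eps_n^{\Lip}(L)\) for \(L\)-Lipschitz integrands and the exact residual;
\item \(\eps_n^{\co}(\delta)\) for all integrands and the convexified residual;
\item \(\eps_n^{\gr}(\delta)\) for all integrands and the graphical residual.
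\end{itemize}

\begin{theorem}[Minimax accuracy]\label{th:main}
There is an absolute constant \(L_0\) such that the following holds for all
\(p,n\geq1\), \(\alpha\in(1,2]\), \(L\geq L_0\) and \(0<\delta\leq1/L_0\).
\begin{enumerate}
\item For Lipschitz integrands,
\[
\eps_n^{\Lip}(L)\asymp\min\left\{1,\frac{\Lambda_p(L)}{n}\right\}^{1-1/\alpha}.
\]
If \(p\geq2\), every SAA solution attains this order.
\item For general integrands,
\[
\eps_n^{\co}(\delta)\asymp
\min\left\{1,\frac{\Lambda_p(1/\delta)}{n}\right\}^{1-1/\alpha}.
\]
\item If \(p=1\), then \(\eps_n^{\gr}(\delta)\asymp\eps_n^{\co}(\delta)\). If
\(p\geq2\), then \(\eps_n^{\gr}(\delta)\geq3/5\) for every \(n\).
\end{enumerate}
\end{theorem}

For \(\alpha=2\) and \(p\geq2\), a small residual \(\eps\) thus costs
\(\eps^{-2}p\log L\) samples, up to absolute constants. The upper bounds for
\(p\geq2\) are standard covering arguments. The main content of the theorem is in
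the lower bounds, which all come from the next statement.

\begin{proposition}[Hard families]\label{prop:hard}
There are absolute constants \(c>0\) and \(L_1\) with the following property. For
all \(p\geq1\) and \(L\geq L_1\), there are a finite set \(S\), a map
\(G:\Theta\times S\to\R^p\) and a finite family of laws \((\mu_x)_{x\in X}\) on
\(S\) such that:
\begin{enumerate}
\item Each \(G(\cdot,s)\) is outward, \(L\)-Lipschitz and bounded by \(1\).
\item Let \(\delta_*:=10^{-4}\) if \(p\geq2\) and \(\delta_*:=1/L\) if \(p=1\).
Draw \(x\) uniformly from \(X\). Every estimator based on \(\ell\geq0\) samples
from \(\mu_x\) satisfies
\[
\PP\left(\res^{\gr}_{\delta_*}(\hat\theta)\geq\tfrac35\right)
\geq\tfrac12-10^\ell e^{-c\Lambda_p(L)},
\]
where the residual is that of \(H_x:=\int G(\cdot,s)\dd\mu_x(s)\).
\end{enumerate}
If \(p=1\), every \(H_x\) is nondecreasing.
\end{proposition}

\begin{remark}[On assumptions]\label{rem:assumptions}
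\begin{enumerate}
\item[]
\item On the integrands. The hard instances are single-valued and Lipschitz, with
a finite sample space. Since they are outward, \eqref{eq:sge} is the plain
equation \(H(\theta)=0\).
\item On higher moments. Our proof of the lower bounds is also valid for
\(\alpha\in(2,\infty]\), where \(\alpha=\infty\) means \(m\leq1\). The upper
bounds then hold with exponent \(1/2\). Hence the number of samples needed for a
fixed small accuracy remains of order \(\Lambda_p\), and the impossibility in
item~3 persists. We do not determine the exact exponent when \(\alpha>2\).
\end{enumerate}
\end{remark}

The dependence on the dimension is present even when all other parameters are
fixed.

\begin{corollary}[No dimension-free guarantee]\label{cor:dimension}
There is an absolute constant \(c_0>0\) such that, for every \(p\geq2\), there
are a finite set \(S\) and \(1\)-Lipschitz maps \(G(\cdot,s)\), bounded by \(1\),
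with the following property. For every estimator based on \(n\leq p\) samples
there is a law under which, with probability at least \(1/4\), all points within
distance \(c_0\) of \(\hat\theta\) have residual greater than \(c_0\).
\end{corollary}

\begin{proof}
Apply \Cref{prop:hard} with a fixed \(L\geq L_1\) such that \(L^c\geq40\), so
that \(10^nL^{-cp}\leq1/4\). Divide \(G\) by \(L\) and take
\(c_0=\min\{10^{-4},1/(2L)\}\).
\end{proof}

\paragraph{Proof of the main result}
For \(p\geq2\), we prove \Cref{prop:hard} in three stages. We first study an
estimation problem for matchings, then encode it in a planar equation, and
finally fold the plane into \(\R^p\). The case \(p=1\) has a separate
construction.

Let \(M\geq100\). We consider matchings between \emph{pigeons}
\(u\in\{1,\dots,M\}\) and \emph{holes} \(v\in\{1,\dots,M-1\}\). Let \(S_M\) be
the set of all matchings, and \(X_M\subset S_M\) the set of those that cover
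every hole. A matching \(x\in X_M\) leaves exactly one pigeon \(u(x)\) free. Let
\(\mu_x\) be the law of the matching obtained by deleting each edge of \(x\)
independently with probability \(1/10\).

\begin{lemma}[The free pigeon is hidden]\label{lem:pigeon}
Let \(x\) be uniform on \(X_M\). Every real-valued, possibly randomized, function
\(\hat u\) of \(\ell\) samples from \(\mu_x\) satisfies
\[
\PP\left(|\hat u-u(x)|\leq\frac{M}{70}\right)\leq\frac14+\frac{2\cdot10^\ell}{M}.
\]
\end{lemma}

\begin{proof}
The likelihood of \(x\) given the samples \(y_1,\dots,y_\ell\) is
\[
\prod_{i=1}^\ell\one_{\{y_i\subset x\}}
\left(\tfrac9{10}\right)^{|y_i|}\left(\tfrac1{10}\right)^{M-1-|y_i|}.
\]
Hence \(x\) is conditionally uniform among the elements of \(X_M\) that contain
\(\bigcup_iy_i\). In particular, \(u(x)\) is conditionally uniform on the set
\(V\) of pigeons that are free in every sample.

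The number \(|V|-1\) is binomial with parameters \(M-1\) and \(10^{-\ell}\), so
\(\E[1/|V|]\leq10^\ell/M\). By symmetry, \(V\) is uniformly distributed given its
cardinality. Let \(\phi\) be the proportion of elements of \(V\) within \(M/70\)
of \(\hat u\). The probability in the statement is \(\E\phi\). Moreover,
\(\phi^2\) is at most the proportion of pairs \((u,u')\in V^2\) with
\(|u-u'|\leq M/35\). Separating the diagonal pairs gives
\[
\E\phi^2\leq\E\frac1{|V|}+\frac{2M}{35(M-1)}\leq\frac{10^\ell}{M}+\frac1{16}.
\]
We conclude by Jensen's inequality and \(\sqrt{a+1/16}\leq1/4+2a\).
\end{proof}

We now attach a planar field to each matching. Set
\[
\eta:=\frac1{8M},\qquad a_u:=\frac{u}{4M},\qquad b_v:=\frac{\ii v}{4M}.
\]
Let \(A_{uv}\) be the arc formed by the vertical segment from \(a_u\) to
\(a_u+b_v\) and the horizontal segment from \(a_u+b_v\) to \(b_v\). Its
\emph{tube} is \(T_{uv}:=\{z\in\CC:\dist(z,A_{uv})<\eta\}\). All tubes lie in
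\(\{|z|<1/2\}\). A point \(z\in T_{uv}\) satisfies \(|\re z-a_u|<\eta\) or
\(|\im z-\im b_v|<\eta\). Since the spacing is \(2\eta\), the first condition
holds for at most one \(u\), and the second for at most one \(v\). Therefore
\begin{equation}\label{eq:two_tubes}
\text{a point lies in the tubes of at most two edges of a given matching.}
\end{equation}
For the same reason, the disc \(\{|z-a_{u(x)}|<\eta\}\) meets the tube of no edge
of \(x\in X_M\).

\begin{lemma}[Planar encoding]\label{lem:planar}
There are \(CM^2\)-Lipschitz maps \(h_y:\CC\to\CC\), \(y\in S_M\), such that:
\begin{enumerate}
\item \(|h_y|\leq1\), and \(h_y(z)=z/|z|\) for \(|z|\geq1\).
\item If \(x\in X_M\) and \(|h_x(z)|<1\), then \(|z-a_{u(x)}|<\eta\).
\item For all \(x\in X_M\) and \(z\in\CC\), we have
\(\mu_x\{y:h_y(z)\neq h_x(z)\}\leq1/5\).
\end{enumerate}
\end{lemma}

\begin{proof}
Let \(U(z):=z/\max\{|z|,\eta\}\), which is \(1/\eta\)-Lipschitz. For
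\(z\notin A_{uv}\), define
\[
\varphi_{uv}(z):=\Arg\frac{z-a_u}{z-a_u-b_v}+\Arg\frac{z-a_u-b_v}{z-b_v}.
\]
The two terms are smooth off the two segments of \(A_{uv}\), respectively. Thus
\(\varphi_{uv}\) is a smooth branch of \(\arg\bigl((z-a_u)/(z-b_v)\bigr)\) off
the arc, with \(|\varphi_{uv}|\leq2\pi\) and
\(|\nabla\varphi_{uv}|\leq2/\dist(z,A_{uv})\). Put
\[
D_{uv}(z):=\exp\left(\ii\min\left\{1,\frac{\dist(z,A_{uv})}{\eta}\right\}
\varphi_{uv}(z)\right),
\]
with \(D_{uv}:=1\) on the arc. This map is continuous, and the two bounds on
\(\varphi_{uv}\) show that it is \((2\pi+2)/\eta\)-Lipschitz. It has modulus one
everywhere, and
\begin{equation}\label{eq:dipole}
D_{uv}(z)=U(z-a_u)\,\overline{U(z-b_v)}\qquad\text{for }z\notin T_{uv}.
\end{equation}
In other words, \(D_{uv}\) removes the two zeros of the right-hand side by a
change confined to the tube.

Next, for \(|z|\geq1/2\), let
\[
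\psi(z):=\sum_{u=1}^M\Arg(1-a_u/z)-\sum_{v=1}^{M-1}\Arg(1-b_v/z),
\qquad
E(z):=e^{-\ii\min\{1,\,2|z|-1\}\psi(z)},
\]
and let \(E(z):=1\) for \(|z|\leq1/2\). Since \(|a_u|,|b_v|\leq1/4\), the
function \(\psi\) and its gradient are bounded by \(CM\). So \(E\) is
\(CM\)-Lipschitz. Define
\begin{equation}\label{eq:planar}
h_y(z):=E(z)\prod_{(u,v)\in y}D_{uv}(z)
\prod_{u\text{ free in }y}U(z-a_u)
\prod_{v\text{ free in }y}\overline{U(z-b_v)}.
\end{equation}
There are at most \(2M\) factors, each \(CM\)-Lipschitz and bounded by \(1\). If
\(|z|\geq1\), then by \eqref{eq:dipole} the factors other than \(E\) multiply to
\(e^{\ii\psi(z)}z/|z|\). This proves the Lipschitz bound and item~1. Item~2 holds
because \(|h_x(z)|=|U(z-a_{u(x)})|\). Finally, if \(y\subset x\), then
\eqref{eq:dipole} gives \(h_y(z)=h_x(z)\) unless \(z\) lies in the tube of a
deleted edge. By \eqref{eq:two_tubes}, this has probability at most \(2/10\).
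\end{proof}

This already gives the factor \(\log L\) in the plane. To gain the factor \(p\),
we need a long curve that stays away from the cone over its own past.

\begin{lemma}[A long curve]\label{lem:curve}
Let \(k\geq1\) and \(K\geq6\) be integers, and \(\rho:=10^{-5}K^{-12/k}\). There
is a \(1\)-Lipschitz curve \(\gamma:[0,K]\to\R^k\) with \(\gamma(0)=0\) and
\(\|\gamma\|\leq1/2\), whose first coordinate is \(t/(4K)\), such that
\begin{equation}\label{eq:curve}
\|\gamma(t)-\lambda\gamma(t')\|\geq\rho\min\{t-t',1\}
\qquad\text{for all }0\leq t'\leq t\leq K,\ \lambda\in[0,1].
\end{equation}
\end{lemma}

\begin{proof}
If \(k<8\), take \(\gamma(t)=(t/(4K),0,\dots,0)\). Let \(k\geq8\) and
\(\beta:=(8K)^{-6/k}/16\). Starting from \(\omega_0=0\), we choose
\(\omega_1,\dots,\omega_K\) in the ball of radius \(1/4\) of \(\R^{k-1}\), each
at distance at least \(\beta\) from the span of any three earlier vectors,
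repetitions allowed. This is possible by a volume count. The part of the ball
within \(\beta\) of such a span is covered by \(\beta^{-3}\) balls of radius
\(2\beta\), so the excluded proportion of the volume is at most
\[
K^3\beta^{-3}(8\beta)^{k-1}=(8K)^3(8\beta)^{k-4}\leq2^{4-k}<1.
\]
Let \(\gamma(j):=(j/(4K),\omega_j)\) at the integers and interpolate linearly.
Only \eqref{eq:curve} needs proof.

Let \(t=j-1+a\) with \(j\geq1\) an integer and \(a\in(0,1]\), and let \(Y\) be
the left-hand side of \eqref{eq:curve}. The last \(k-1\) coordinates of
\(\gamma(t)-\lambda\gamma(t')\) have the form
\(A\omega_j+B\omega_{j-1}+\omega\), where \(\omega\) is a combination of at most
two vectors of index less than \(j-1\). Hence \(\beta|A|\leq Y\). If
\(t'\geq j-1\), then \(A\geq t-t'\), and \(Y\geq\beta(t-t')\). Otherwise
\(j\geq2\), and with \(b:=j-1-t'\) we have
\[
A=a,\qquad B=1-a-\lambda\max\{1-b,0\}\geq\min\{b,1\}-a.
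\]
The choice of \(\omega_{j-1}\) gives \(\beta|B|\leq Y+|A|\leq2Y/\beta\).
Consequently
\[
\min\{t-t',1\}\leq a+\min\{b,1\}\leq2A+B\leq4Y/\beta^2.
\]
Since \(\beta^2/4\geq\rho\), both cases give \eqref{eq:curve}.
\end{proof}

\begin{lemma}[Folding]\label{lem:fold}
Let \(p\geq2\), \(k:=\lfloor p/2\rfloor\), and let \(K\geq6\) be an integer. To
every \(K\)-Lipschitz map \(h:\CC\to\CC\) with \(|h|\leq1\) and \(h(z)=z/|z|\)
for \(|z|\geq1\), one can associate \(\fold h:\Theta\to\R^p\) so that:
\begin{enumerate}
\item \(\fold h\) is outward, \(CK^{48/k}\)-Lipschitz and bounded by \(1\).
\item There is a map \(z:\Theta\to\CC\), independent of \(h\), such that
\(\fold h(\theta)\) depends on \(h\) only through the value \(h(z(\theta))\).
\item If \(\|\fold h(\theta)\|<1\), then \(|h(z(\theta))|<1\) and
\(|\re z(\theta)-(16\theta_1-2)|\leq10^{-5}\), where \(\theta_1\) is the first
coordinate of \(\theta\).
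\end{enumerate}
\end{lemma}

\begin{proof}
Take \(\gamma\) and \(\rho\) from \Cref{lem:curve}, and extend \(\gamma\) to
\(\R\) by its endpoint values. Let \(\Gamma\) be its image,
\(d(w):=\dist(w,\Gamma)\) for \(w\in\R^k\), and \(r:=\rho^2/10\).

\smallskip\noindent\emph{Step 1: a coordinate along the curve.}
On the open set \(\{d<\rho/12\}\), which contains \(\{d\leq3r\}\), define
\[
\tau(w):=\min\left\{t+\tfrac2\rho\|w-\gamma(t)\|\ :\
t\in[0,K],\ \|w-\gamma(t)\|\leq\tfrac\rho4\right\}.
\]
Let \(t_0=t_0(w)\in[0,K]\) be such that \(\|w-\gamma(t_0)\|=d(w)\). A feasible
\(t\) has \(\|\gamma(t)-\gamma(t_0)\|<\rho\). Thus \eqref{eq:curve} with
\(\lambda=1\) gives \(\rho|t-t_0|\leq\|w-\gamma(t)\|+d(w)\), and the objective at
\(t\) is at least \(t_0+(\|w-\gamma(t)\|-d(w))/\rho\). Comparing with its value
at \(t_0\), we get
\begin{equation}\label{eq:tau}
t_0\leq\tau(w)\leq t_0+2d(w)/\rho.
\end{equation}
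We also see that every minimizer satisfies
\(\|w-\gamma(t)\|\leq3d(w)<\rho/4\), so it remains feasible for nearby \(w\). It
follows that \(\tau\) is locally \(2/\rho\)-Lipschitz.

\smallskip\noindent\emph{Step 2: a controlled map.}
For \(j=1,2\), let \(\chi_j(w)\) be the projection of \(j+1-d(w)/r\) onto
\([0,1]\). For \(\zeta\in[-1,1]\), set
\[
\Psi(w,\zeta):=\chi_2(w)\,
\gamma\Bigl(\tau(w)-\chi_1(w)\zeta-\bigl(1-\chi_1(w)\bigr)\Bigr),
\]
with \(\Psi:=0\) where \(d\geq3r\). We claim that
\(\|w-\Psi(w,\zeta)\|\geq r\) in each of the following cases:
\begin{equation}\label{eq:cases}
\text{(a) }d(w)\geq r;
\qquad
\text{(b) }d(w)<r,\quad|\zeta|\geq\tfrac12,\quad t_0-\zeta\in[0,K].
\end{equation}
In case (a) the claim is clear whenever \(\Psi\in\Gamma\). This holds if
\(d\leq2r\) or \(d\geq3r\). If \(2r<d<3r\), then \(\Psi=\lambda\gamma(t')\) with
\(\lambda\in[0,1]\) and \(t'=\max\{\tau(w)-1,0\}\). Either \(t'=0\) and again
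\(\Psi\in\Gamma\), or \(t'\leq t_0-1/2\) by \eqref{eq:tau}. In the latter case
\eqref{eq:curve} gives \(\|w-\Psi\|\geq\rho/2-3r\geq r\). In case (b) we have
\(\Psi=\gamma(\tau(w)-\zeta)\), so by \eqref{eq:curve} and \eqref{eq:tau},
\[
\|w-\Psi\|\geq\|\gamma(t_0)-\gamma(t_0-\zeta)\|-r-\frac{2r}\rho
\geq\frac\rho2-\frac\rho{10}-\frac\rho5\geq r.
\]

\smallskip\noindent\emph{Step 3: definition of \(\fold h\).}
Write \(\theta=(w_1,w_2,w_3)\in\R^k\times\R^k\times\R^{p-2k}\). If
\(d(w_1),d(w_2)<\rho/12\), let
\[
z(\theta):=\left(\frac{4\tau(w_1)}K-2\right)+\ii\left(\frac{4\tau(w_2)}K-2\right),
\]
and let \(z(\theta):=0\) otherwise. Define
\begin{gather*}
\zeta_1+\ii\zeta_2:=\chi_2(w_1)\chi_2(w_2)\,h(z(\theta)),\\
W(\theta):=\theta-\bigl(\Psi(w_1,\zeta_1),\Psi(w_2,\zeta_2),0\bigr),
\qquad
\fold h(\theta):=\frac{W(\theta)}{\max\{\|W(\theta)\|,r\}}.
\end{gather*}
Item~2 is clear. On a neighborhood of the support of \(\chi_2(w_1)\chi_2(w_2)\),
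the map \(h\circ z\) is locally \(8/\rho\)-Lipschitz. The cutoffs are
\(1/r\)-Lipschitz. Hence \(\zeta_1\), \(\zeta_2\) and \(W\) are
\(C/r\)-Lipschitz, locally and therefore on the convex set \(\Theta\). So
\(\fold h\) has Lipschitz constant at most \(C/r^2\leq CK^{48/k}\). It is outward
because \(\|\Psi\|\leq1/2\). This proves item~1.

\smallskip\noindent\emph{Step 4: location of small values.}
Suppose that \(\|\fold h(\theta)\|<1\), that is, \(\|W(\theta)\|<r\). By case (a)
of \eqref{eq:cases}, \(d(w_1),d(w_2)<r\), and so
\(\zeta_1+\ii\zeta_2=h(z(\theta))\). If \(t_0(w_1)<1\), then
\(\re z(\theta)\leq6/K-2\leq-1\), which forces \(\zeta_1\leq0\). If
\(t_0(w_1)>K-1\), then \(\re z(\theta)\geq1\), which forces \(\zeta_1\geq0\).
Thus \(t_0(w_1)-\zeta_1\in[0,K]\) in all cases, and likewise for \(w_2\). Case
(b) now gives \(|\zeta_1|,|\zeta_2|<1/2\), whence \(|h(z(\theta))|<1\). Finally,
\(|\theta_1-t_0(w_1)/(4K)|<r\), and \eqref{eq:tau} yields
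\[
|\re z(\theta)-(16\theta_1-2)|\leq16r+\frac{8r}{\rho K}\leq\rho\leq10^{-5}.
\qedhere
\]
\end{proof}

\begin{proof}[Proof of \Cref{prop:hard} for \(p\geq2\)]
Let \(S=S_M\) and \(X=X_M\). Choose an integer \(K\in[6,CM^2]\) that bounds the
Lipschitz constants in \Cref{lem:planar}, and put \(G(\cdot,y):=\fold h_y\).
Since \(k\geq p/3\), these maps are \(C_1M^{288/p}\)-Lipschitz for an absolute
constant \(C_1\). Item~1 therefore holds with
\(M:=\lfloor(L/C_1)^{p/288}\rfloor\). If \(L_1\) is large enough, then
\(M\geq100\) and \(M\geq2L^{p/600}\).

Fix \(x\in X\) and \(\theta\in\Theta\). By item~3 of \Cref{lem:planar} and item~2
of \Cref{lem:fold}, we have \(G(\theta,y)=\fold h_x(\theta)\) with
\(\mu_x\)-probability at least \(4/5\). If \(\|\fold h_x(\theta)\|=1\), it follows
that
\[
\res(\theta)=\|H_x(\theta)\|\geq\tfrac45-\tfrac15=\tfrac35.
\]
Hence \(\res(\theta)<3/5\) implies \(\|\fold h_x(\theta)\|<1\). By item~3 of
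\Cref{lem:fold} and item~2 of \Cref{lem:planar}, it then implies
\[
\left|16\theta_1-2-\frac{u(x)}{4M}\right|\leq10^{-5}+\frac1{8M}.
\]
Given an estimator \(\hat\theta\), put \(\hat u:=4M(16\hat\theta_1-2)\). If
\(\res^{\gr}_{\delta_*}(\hat\theta)<3/5\), then
\[
|\hat u-u(x)|\leq4M\left(16\cdot10^{-4}+10^{-5}\right)+\frac12\leq\frac M{70}.
\]
By \Cref{lem:pigeon}, this has probability at most \(1/4+10^\ell L^{-p/600}\).
Item~2 follows with \(c=1/600\).
\end{proof}

\begin{proof}[Proof of \Cref{prop:hard} for \(p=1\)]
Let \(T\) be the largest integer with \(3^T<L\). We attach an interval \(I_w\) to
each binary word \(w\) of length at most \(T\). Let \(I_\emptyset=[-1,1]\), and
let \(I_{w0}\) and \(I_{w1}\) be the closed left and right thirds of \(I_w\). Call
\(w\) a \emph{leaf} if it has length \(T\), and a \emph{node} otherwise.

An element \(x\in X\) assigns a bit \(x_w\) to every node. Following these bits
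from the empty word leads to a leaf \(w(x)\). An element \(y\in S\) assigns to
every node a symbol \(y_w\in\{0,1,*\}\). Under \(\mu_x\) these symbols are
independent, with \(y_w=*\) with probability \(1/10\) and \(y_w=x_w\) otherwise.

For \(y\in S\), define \(g_w:I_w\to\R\) by backward induction. If \(w\) is a
leaf, \(g_w\) increases affinely from \(-1\) to \(1\). If \(w\) is a node, let
\[
g_w:=
\begin{cases}
g_{w0}-\frac{10}9\one_{\{y_w=1\}}(1+g_{w0})&\text{on }I_{w0},\\[2pt]
g_{w1}+\frac{10}9\one_{\{y_w=0\}}(1-g_{w1})&\text{on }I_{w1},
\end{cases}
\]
and interpolate affinely on the middle third. By induction, \(g_w\) equals \(-1\)
and \(1\) at the left and right endpoints of \(I_w\). Also \(|g_w|\leq5/4\),
because \(\frac19\cdot\frac54+\frac{10}9=\frac54\). The recursion multiplies
slopes by \(1\) or \(-1/9\), and each affine piece has length at least
\(2\cdot3^{-T}\). Thus \(G(\cdot,y):=\frac45g_\emptyset\) is outward,
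\(3^T\)-Lipschitz and bounded by \(1\).

The variable \(\frac{10}9\one_{\{y_w=j\}}\) has mean \(\one_{\{x_w=j\}}\) and is
independent of \(g_{w0}\) and \(g_{w1}\). If \(x_w=0\), then \(\E g_w\) equals
\(\E g_{w0}\) on \(I_{w0}\) and \(1\) on the rest of \(I_w\). If \(x_w=1\), it
equals \(\E g_{w1}\) on \(I_{w1}\) and \(-1\) on the rest. Hence \(H_x\) is
\(-4/5\) to the left of \(I_{w(x)}\), is \(4/5\) to its right, and is affine on
it. In particular it is nondecreasing.

If \(\res^{\gr}_{1/L}(\hat\theta)<3/5\), then \(\hat\theta\) is within \(1/L\) of
\(I_{w(x)}\). Distinct leaf intervals are more than \(2/L\) apart, so
\(\hat\theta\) identifies \(w(x)\). Call a node \emph{blank} if its symbol is
\(*\) in all \(\ell\) samples. Whether the path to \(w(x)\) contains a blank node
is determined by the samples, and so is the first such node. Given the samples,
its bit is uniform, and no leaf has conditional probability above \(1/2\). The
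path has no blank node with probability \((1-10^{-\ell})^T\leq10^\ell/T\). Hence
\(w(x)\) is identified with probability at most \(1/2+10^\ell/(2T)\). For \(L_1\)
large we have \(2T\geq\log L=e^{\Lambda_1(L)}\), which gives item~2.
\end{proof}

It remains to dilute the informative samples and to construct the estimators.

\begin{proof}[Proof of \Cref{th:main}]
\emph{Lower bounds.}
Take the family of \Cref{prop:hard}, and set
\[
q:=\min\left\{1,\frac{c\Lambda_p(L)}{18n}\right\}.
\]
Add a point \(o\) to \(S\). Let \(m:=q^{-1/\alpha}\) and \(G':=q^{-1/\alpha}G\)
on \(S\), and let both vanish at \(o\). Let \(\mu'_x\) equal \(q\mu_x\) on \(S\)
and put mass \(1-q\) at \(o\). The integrand \(G'\) is \(L\)-Lipschitz, the laws
\(\mu'_x\) are admissible, and the means are \(q^{1-1/\alpha}H_x\). Since
\(N_\Theta(\theta)\) is a cone, all residuals are multiplied by
\(q^{1-1/\alpha}\).

The positions of the samples that fall in \(S\) are independent of \(x\). Given
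these positions, those samples are i.i.d.\ with law \(\mu_x\). Their number
\(\ell\) satisfies \(\E10^\ell=(1+9q)^n\leq e^{c\Lambda_p(L)/2}\). Conditioning
on the positions and applying \Cref{prop:hard}, we obtain for every estimator
\begin{equation}\label{eq:lower}
\PP\left(\res^{\gr}_{\delta_*}(\hat\theta)\geq\tfrac35q^{1-1/\alpha}\right)
\geq\tfrac12-e^{-c\Lambda_p(L)/2}\geq\tfrac14,
\end{equation}
provided \(L\) exceeds an absolute constant. This is an average over \(x\), so it
holds for at least one \(x\).

As \(\res\geq\res^{\gr}_{\delta_*}\), this proves the lower bound in item~1. For
item~2, use \eqref{eq:lower} with \(L=1/(10\delta)\). The mean map then varies by
at most \(q^{1-1/\alpha}/10\) between \(\theta\) and any point of
\(B_\delta(\theta)\), so
\(\res^{\co}_\delta\geq\res-q^{1-1/\alpha}/10\). Moreover
\(\Lambda_p(L)\geq\Lambda_p(1/\delta)/2\) when \(L_0\) is large. For item~3 with
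\(p=1\), take \(L=1/\delta\). For \(p\geq2\) we may assume \(\delta\leq10^{-4}\),
and we take \(L\) so large that \(q=1\).

\smallskip\noindent\emph{Upper bounds for \(p\geq2\).}
All residuals are at most \(1\), so we may ignore the truncation at \(1\). We use
the fact that \(\Theta\) has a \(t\)-net of cardinality at most \((3/t)^p\) for
\(t\in(0,1]\).

For an \(L\)-Lipschitz integrand, apply \Cref{lem:maximal} to the functions
\(\langle v,G(\theta,\cdot)\rangle\) with \(v,\theta\in\Theta\). A \(t/2\)-net in
\(v\) and a \(t/(2L)\)-net in \(\theta\) show that we may take
\(\Lambda=Cp\log L\). This bounds \(\sup_\Theta\|H_n-H\|\), where \(H_n\) is the
sample average. SAA solutions exist by \Cref{lem:existence}, and each has
residual at most this supremum. The lexicographically smallest one is a
measurable function of the sample.

For a general integrand, let \(g(\theta,s)\) be the element of least norm of
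\(G(\theta,s)\). Write \(h(\theta)\in H(\theta)\) for its mean and
\(h_n(\theta)\) for its sample average. Take a \(\delta/2\)-net \((\theta^j)\) of
cardinality at most \((6/\delta)^p\), and a continuous partition of unity
\((\pi_j)\) on \(\Theta\) with \(\pi_j=0\) outside \(B_\delta(\theta^j)\). Let
\(\hat\theta\) solve the generalized equation for the continuous map
\(\sum_j\pi_j(\cdot)h_n(\theta^j)\). Since
\(\sum_j\pi_j(\hat\theta)h(\theta^j)\in\conv H(B_\delta(\hat\theta))\), we get
\[
\res^{\co}_\delta(\hat\theta)\leq\max_j\|h_n(\theta^j)-h(\theta^j)\|.
\]
Now apply \Cref{lem:maximal} to the functions
\(\langle v,g(\theta^j,\cdot)\rangle\), with \(\Lambda=Cp\log(1/\delta)\).

\smallskip\noindent\emph{Upper bounds for \(p=1\).}
Keep the notation \(g,h,h_n\), and put \(\delta:=1/L\) in the Lipschitz case.
Consider \(T:=\lceil\log_2(2/\delta)\rceil\) steps of the \emph{ideal bisection}
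of \([-1,1]\), which keeps the left half when \(h\) is positive at the midpoint
and the right half otherwise. Let \(Q\) consist of \(\pm1\) and the \(T\)
midpoints visited. In the Lipschitz case, add to \(Q\) the final interval, whose
length is at most \(1/L\). The set \(Q\) is unknown but deterministic. We may
apply \Cref{lem:maximal} to \(\{g(\theta,\cdot):\theta\in Q\}\) with
\(\Lambda=C\log\log(1/\delta)\). With probability at least \(9/10\),
\begin{equation}\label{eq:event}
\sup_Q|h_n-h|\leq\eps:=C\left(\frac{\Lambda_1(1/\delta)}n\right)^{1-1/\alpha}.
\end{equation}

The estimator returns \(-1\) if \(h_n(-1)\geq-\eps\), and otherwise returns \(1\)
if \(h_n(1)\leq\eps\). If neither holds, it runs \(T\) steps of bisection on
\(h_n\), returning the first midpoint at which \(|h_n|\leq\eps\). On the event
\eqref{eq:event}, \(h_n\) and \(h\) have the same strict sign at every point of
\(Q\) where \(|h_n|>\eps\). By induction the estimator follows the ideal
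bisection until it stops. Any point returned so far therefore has exact residual
at most \(2\eps\).

If it does not stop, it reaches the ideal final interval \([a,b]\), and both
\(h\) and \(h_n\) are negative at \(a\) and positive at \(b\). In the Lipschitz
case it returns the smallest zero of \(h_n\) in \([a,b]\), whose residual is at
most \(\eps\). In the general case it returns \(a\). Then
\(\res^{\co}_\delta(a)=0\). Also \(\res^{\gr}_\delta(a)=0\), because
\(0\in H(\theta)\) for some \(\theta\in[a,b]\). Indeed, otherwise the relatively
open sets where \(H\subset(-\infty,0)\) and where \(H\subset(0,\infty)\) would
disconnect \([a,b]\).
\end{proof}

\paragraph{On rates for individual laws}
In item~3 of \Cref{th:main}, the hard instance changes with \(n\). For a fixed
integrand and a fixed law, SAA solutions do approach the solution set almost
surely \cite[Corollaries 1 and 2]{Le2026}. By nesting the planar construction
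inside itself, we show that this convergence has no speed and that no other
estimator has one.

\begin{theorem}[Arbitrarily slow convergence]\label{th:slow}
Let \(p=2\) and let \((\kappa_n)\) be a positive sequence tending to zero. There
are a compact metric space \(S\) and an integrand satisfying \Cref{ass:main} with
\(m\equiv1\) that has the following property. For every sequence of estimators
\((\hat\theta_n)\), there is a law \(\mu\) for which \eqref{eq:sge} has a unique
solution \(\theta^*\), all other points have residual at least \(3/5\), and
\[
\limsup_{n\to\infty}\PP\left(\|\hat\theta_n-\theta^*\|>\kappa_n\right)\geq\frac12.
\]
\end{theorem}

\begin{proof}
Let \(R_0:=1\) and \(n_0:=0\). Recursively, choose \(n_j>n_{j-1}\) with
\(\kappa_{n_j}\leq R_{j-1}/1000\), and set \(M_j:=10^{n_j+2}\),
\(\eta_j:=1/(8M_j)\) and \(R_j:=\eta_jR_{j-1}\). Let \(S:=\prod_jS_{M_j}\) and
\(X:=\prod_jX_{M_j}\), and put \(\mu_x:=\bigotimes_j\mu_{x_j}\) for \(x\in X\).

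\smallskip\noindent\emph{Step 1: the integrand.}
Let \(\phi:\CC\to\CC\) be continuous and bounded by \(1\), with \(\phi(z)=z/|z|\)
for \(|z|\geq1\). For a matching \(y\), define \(h_y[\phi]\) by replacing each
factor \(U(z-a_u)\) in \eqref{eq:planar} by \(\phi((z-a_u)/\eta)\). This changes
the factor only on the disc \(\{|z-a_u|<\eta\}\), and \(h_y[\phi]\) has the
properties required of \(\phi\). For \(y=(y_j)\in S\), let
\[
f^J_y:=h_{y_1}\bigl[h_{y_2}[\cdots[h_{y_J}]\cdots]\bigr].
\]
Let \(\sigma_{j,u}(z):=u/(4M_j)+\eta_jz\). Let \(O_J(y)\) be the union of the
images of the open unit disc under the maps
\(\sigma_{1,u_1}\circ\dots\circ\sigma_{J,u_J}\), where each \(u_j\) is free in
\(y_j\). The closure of \(O_{J+1}(y)\) is contained in \(O_J(y)\), and
\(f^{J+1}_y=f^J_y\) outside \(O_J(y)\). We may thus define
\[
G(z,y):=
\begin{cases}
\Theta&\text{if }z\in\bigcap_JO_J(y),\\
\{\lim_Jf^J_y(z)\}&\text{otherwise.}
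\end{cases}
\]
All values lie in \(\Theta\), so \(G\) is jointly outer semicontinuous at points
of the first kind. At a point of the second kind, \(z\) is outside the closure of
some \(O_J(y)\). Then \(G(z',y')=\{f^J_y(z')\}\) whenever \(z'\) is near \(z\)
and \(y'\) has the same first \(J\) coordinates as \(y\). So \(G\) is jointly
continuous there. It is outward, since \(G(z,y)=\{z\}\) for \(|z|=1\).

\smallskip\noindent\emph{Step 2: the solution.}
Fix \(x\in X\). Let \(\Delta_j\) be the image of the open unit disc under
\(\Sigma_j:=\sigma_{1,u(x_1)}\circ\dots\circ\sigma_{j,u(x_j)}\), with
\(\Sigma_0\) the identity. These discs have radii \(R_j\) and shrink to a point
\(\theta_x\). The pigeon \(u(x_j)\) is free in every \(y_j\subset x_j\). Hence
\(G(\theta_x,y)=\Theta\) for \(\mu_x\)-almost every \(y\), and \(\theta_x\) is a
solution.

Let \(z\neq\theta_x\), and let \(j\geq1\) be the first index with
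\(z\notin\Delta_j\). For \(i<j\), the point \(\Sigma_{i-1}^{-1}(z)\) lies in the
disc of the free pigeon of \(x_i\), hence in no tube of \(x_i\). By
\eqref{eq:dipole}, deletions at these levels do not affect the value at \(z\). By
\eqref{eq:two_tubes}, with probability at least \(4/5\) the point
\(\Sigma_{j-1}^{-1}(z)\) lies in no tube of a deleted edge of \(x_j\). In that
case it lies in the disc of no free pigeon of \(y_j\), so deeper levels play no
role, and \(G(z,y)=\{f^j_x(z)\}\). This is a fixed unit vector. Therefore
\(\res(z)\geq4/5-1/5=3/5\).

\smallskip\noindent\emph{Step 3: the lower bound.}
Draw the \(x_j\) independently and uniformly. Fix \(j\), and set
\(\hat u:=4M_j\re\Sigma_{j-1}^{-1}(\hat\theta_{n_j})\). The matchings \(x_i\) and
the sample coordinates of index \(i\neq j\) are independent of those of index
\(j\). We treat them as part of the random seed, so that \Cref{lem:pigeon}
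applies to \(\hat u\). If \(\|\hat\theta_{n_j}-\theta_x\|\leq\kappa_{n_j}\), then
\[
|\hat u-u(x_j)|\leq\frac{4M_j}{1000}+\frac12\leq\frac{M_j}{70},
\]
an event of probability at most \(1/4+1/50\). So for every \(j\), the average over
\(x\) of \(\PP(\|\hat\theta_{n_j}-\theta_x\|>\kappa_{n_j}\mid x)\) exceeds
\(1/2\). By the reverse Fatou lemma, the upper limit in \(j\) is at least \(1/2\)
for some \(x\).
\end{proof}

\section{Applications to stochastic optimization and equilibria}
\label{sec:applications}

In this section \(\alpha=2\), and \(\partial^c\) denotes the Clarke
subdifferential.

\subsection{Stationary points of nonsmooth stochastic problems}

Let \(F(\theta)=\int f(\theta,s)\dd\mu(s)\), where \(f(\cdot,s)\) is
\(m(s)\)-Lipschitz on \(\R^p\). Suppose that \(G(\theta,s)\) contains
\(\partial^c(f(\cdot,s))(\theta)\), as the projected subdifferential of
\cite[Section 4.1]{Le2026} does. Then \(\partial^cF\subset H\) by
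\cite[Theorem 2.7.2]{Clarke1983}.

For such integrands the graphical residual does have a rate, by a classical
argument. Applied to \(f(\theta,\cdot)-f(0,\cdot)\), \Cref{lem:maximal} shows
that an empirical minimizer \(\hat\theta\) over \(\Theta\) is \(\eps\)-optimal
for \(F\) with probability at least \(9/10\), where \(\eps=C\sqrt{p/n}\).
Ekeland's principle \cite{Ekeland1974} gives a point
\(\theta'\in B_\delta(\hat\theta)\) that minimizes
\(F+(\eps/\delta)\|\cdot-\theta'\|\) over \(\Theta\). Hence
\[
\res^{\gr}_\delta(\hat\theta)\leq\frac C\delta\sqrt{\frac pn}.
\]
Item~3 of \Cref{th:main} thus separates stationarity problems from general
equations statistically, already in the plane.

Passing from \(\hat\theta\) to a nearby point cannot be avoided. For \(p=1\),
take \(f(\theta,s):=\int_0^\theta G(t,s)\dd t\) with \(G\) from \Cref{prop:hard}.
These losses are \(1\)-Lipschitz with \(L\)-Lipschitz derivatives. They are not
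convex, but their expectation under each \(\mu_x\) is. Every estimator needs at
least a constant multiple of \(\log\log L\) samples to ensure
\(|F'(\hat\theta)|<3/5\) with probability \(9/10\). No sample size therefore
suffices for all \(C^1\), \(1\)-Lipschitz losses with convex expectation.

\subsection{Nash equilibria of stochastic games}

We use the standard device of an imitation game. Two players choose
\(\theta,\theta'\in\Theta\), with respective costs
\[
\tfrac12\|\theta-\theta'\|^2
\qquad\text{and}\qquad
\tfrac12\int_S\|\theta'-\theta+G(\theta,s)\|^2\dd\mu(s),
\]
where \(G\) is given by \Cref{cor:dimension}. The sampled costs are Lipschitz
with absolute constants. Each is a \(1\)-strongly convex quadratic in the
player's own action.

Suppose that neither player can gain more than \(\eps\) by deviating, and let
\(w\) be the projection of \(\theta-H(\theta)\) onto \(\Theta\). Strong convexity
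gives \(\|\theta-\theta'\|\leq\sqrt{2\eps}\) and
\(\|\theta'-w\|\leq\sqrt{2\eps}\). Since
\(\theta-H(\theta)-w\in N_\Theta(w)\) and \(H\) is \(1\)-Lipschitz,
\[
\|\theta-w\|\leq2\sqrt{2\eps},
\qquad
\res(w)\leq2\|\theta-w\|\leq4\sqrt{2\eps}.
\]
By \Cref{cor:dimension}, more than \(p\) samples are needed to find a
\((c_0^2/32)\)-equilibrium with probability \(9/10\) under every law. A best
response to a given action only requires the mean of a bounded vector, and so a
number of samples independent of \(p\).

\subsection{Stable points of parameter-dependent laws}

In performative prediction \cite{Perdomo2020}, a decision \(\theta\) induces a
data distribution \(\nu_\theta\). The decision is \emph{stable} if it minimizes
the expected loss under \(\nu_\theta\). For the loss
\(\frac12\|\theta-z\|^2\), repeated minimization is a contraction when
\(\theta\mapsto\nu_\theta\) has Lipschitz constant less than \(1\) in the
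Wasserstein distance \(W_1\).

Fix any \(\lambda>0\), and let \(\nu_\theta\) be the law of
\(\theta-\lambda G(\theta,\xi)\), with \(\xi\sim\mu\) and \(G\) from
\Cref{cor:dimension}. This family is \((1+\lambda)\)-Lipschitz in \(W_1\), so it
is weakly continuous as in \cite[Section 4.3]{Le2026}. Its stable points in
\(\Theta\) are exactly the solutions of \eqref{eq:sge}. Thus, for any Lipschitz
constant above \(1\), more than \(p\) individuals may have to be sampled to come
within the absolute distance \(c_0\) of a stable point. This holds even if each
individual reveals a response to every possible decision.

\end{document}
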